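# A Short Proof of Causal Graph Recovery via Homologous Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang and Liu (2025) showed that a linear non-Gaussian causal model with latent variables can be recovered without pure children. Their first algorithm finds the latent variables and all ancestral relations when every latent variable has a homologous surrogate. Under a stronger assumption, their second algorithm finds the whole graph. We give a shorter proof for the same algorithms under the same hypotheses. The original proof justifies two independence tests by constructing a violated constraint in each of seven graphical cases. We replace these cases by one fact: no two variables have the same set of observed descendants. For the variable under test and its remaining ancestors, the first test leaves one possibility for this set and the second leaves two. Both tests are therefore settled by counting. The only external results used are the Darmois–Skitovich theorem and the elementary properties of cumulants.

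## 1 Introduction

Causal discovery seeks the graph behind an observed distribution, and becomes much harder when some variables are unmeasured. One group of methods reduces the hidden variables to independent sources (Hoyer et al., 2008; Salehkaleybar et al., 2020). Another also recovers the edges among them, usually through pure children (Silva et al., 2006; Cai et al., 2019; Xie et al., 2020).

Li, Wang and Liu (2025), cited below as LWL, replace pure children by homologous surrogates, which may have several parents. Their main result is that two algorithms recover the graph partially (their Thm. 3) and then fully (their Thm. 5). The first algorithm repeatedly detects a root and removes it. The hard part of the proof is to show that its tests never accept a wrong variable. LWL list the ways in which a variable can be wrong and find a witness for each.

We argue in the forward direction. A successful test says that certain columns of the mixing matrix are proportional on certain rows, which nearly determines their supports. These supports are sets of observed descendants, and homologous surrogates make them pairwise distinct. Hence there is room for only one or two columns.

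Our contributions are the following.

- We derive the correctness of both tests from one short graphical lemma, without the seven cases.
- We treat observed and latent roots by a single elimination step, and obtain a complete proof of partial and full recovery.
- We state the non-cancellation conditions that LWL invoke as faithfulness, and show that faithfulness for conditional independence alone would not suffice.

The definitions, algorithms and recovery theorems are due to LWL. Distinctness of observed descendant sets was used as an identifiability criterion by Salehkaleybar et al. (2020). The translation of independence into linear equations is also known (Xie et al., 2020; Dai et al., 2022). What we add is that homologous surrogates force this distinctness, and that it explains both tests. App. A discusses earlier work, and App. C contains the whole proof.

## 2 Preliminary

Let $\mathcal G$ be a directed acyclic graph on $\mathbf V=\mathbf L\cup\mathbf O$, with no edge from an observed variable in $\mathbf O$ to a latent variable in $\mathbf L$. The model is
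$$\mathbf V=\mathbf A\mathbf V+\epsilon=\mathbf M\epsilon,\qquad \mathbf M=(\mathbf I-\mathbf A)^{-1}.$$
The coefficient $a^V_W$ of $V$ in the equation for $W$ is nonzero exactly when $V\to W$. The coefficient of $\epsilon_V$ in $W$ is $m^V_W$, and $m^V_j$ abbreviates $m^V_{O_j}$. In a block such as $\mathbf M^{\mathbf L}_{\mathbf O}$, the superscript indexes columns.

The noises are independent, centered and non-Gaussian, with positive variances and finite fourth moments. Latent noises have variance one. Latent variables are recovered up to labels and signs. "In the limit of infinite data" means that moments and independence relations are known exactly.

Write $V\prec W$ if $V$ is an ancestor of $W$, and $V\preceq W$ if equality is also allowed. Put
$$D(V)=\{O\in\mathbf O: V\preceq O\},\qquad \Lambda(V)=\{L\in\mathbf L: L\preceq V\}.$$

**§ Standing Conditions.** We use the following conditions, each of which LWL use at the place indicated.

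- **(F1)** $m^V_W\ne0$ if and only if $V\preceq W$. (Their Sec. 2.)
- **(F2)** Let $\mathbf U$ be a set closed under taking descendants. If $O_i,O_j\in D(V)$ for some $V\in\mathbf U$, then $\sum_{W\in\mathbf U}m^W_im^W_j\operatorname{Var}(\epsilon_W)\neq0$. This is needed only when $\mathbf U$ is the set of variables not yet removed by Alg. 1. (Proof of their Lem. 4.)
- **(F3)** Each latent noise $\epsilon_L$ has fourth cumulant $\kappa_L\neq0$. (Remark after the proof of their Cor. 3.)

Full recovery uses two more. The set $\mathrm{GHSu}$ is defined in Sec. 4.

- **(F4)** Condition (F1) still holds after the edges between observed variables are deleted. (Proof of their Lem. 1.)
- **(F5)** For latent $L\prec L'$ and distinct $O,O'\in\mathrm{GHSu}(L')$, the ratios $a^L_O/a^{L'}_O$ and $a^L_{O'}/a^{L'}_{O'}$ agree only if both vanish. (Proof of their Thm. 4.)

**Remark.** LWL assume (F3) outright and take the other four directly from faithfulness. These four hold for almost all edge weights. App. D shows that their theorems need this broad reading of faithfulness.

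## 3 Partial Recovery

**Definition 1** (LWL). An observed child $H$ of $L\in\mathbf L$ is a *homologous surrogate* of $L$ if $H$ is childless, $\Lambda(H)=\Lambda(L)$, and no observed $V$ satisfies $L\prec V\prec H$.

**Remark.** A latent variable strictly between $L$ and $H$ would lie in $\Lambda(H)\setminus\Lambda(L)$. Therefore
$$L\preceq V\preceq H\ \Longrightarrow\ V\in\{L,H\}.\tag{1}$$

**Assumption 1** (LWL). Every latent variable has a homologous surrogate and at least two children.

**Lemma 1.** *Under Asmp. 1, the map $V\mapsto D(V)$ is injective.*

**§ High-level Overview.** The algorithm removes variables from the roots downwards. We state its invariant (Cond. 1), turn its tests into linear equations (Lem. 2), and count the columns that can solve them (Prop. 1).

**§ Initialization.** A variable is *active* until it is removed. A *root* is an active variable with no active ancestor. A noise is *spent* if it occurs in no active observed variable. In this section, $i,j,k$ index active observed variables, and
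$$P_i=\{V\text{ active}:V\preceq O_i\}.$$
The algorithm keeps an auxiliary variable $\tilde O_i$ for each $i$. At the start, everything is active and $\tilde O_i=O_i$, so the following holds.

**Condition 1.** (a) Descendants of active variables are active. (b) Each $\tilde O_i$ is $\sum_{V\in P_i}m^V_i\epsilon_V$ plus a linear combination of spent noises.

**§ Identifying Root Variables.** Put $c_{ij}=\operatorname{Cov}(\tilde O_i,O_j)$. For $c_{ik}\neq0$, the pseudo-residual of Cai et al. (2019) is
$$\mathrm R(O_j,O_k|\tilde O_i)=O_j-\frac{c_{ij}}{c_{ik}}O_k.$$
LWL apply two tests to $O_i$.

- **T1:** $\mathrm R(O_j,O_i|\tilde O_i)\perp\!\!\!\perp\tilde O_i$ for all $j\ne i$.
- **T2:** $\mathrm R(O_j,O_k|\tilde O_i)\perp\!\!\!\perp\tilde O_i$ for all $j,k\ne i$ with $c_{ij}c_{ik}\ne0$.

**Lemma 2.** *Under Cond. 1,*
$$c_{ij}=\sum_{V\in P_i}m^V_im^V_j\operatorname{Var}(\epsilon_V).\tag{2}$$
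*In particular $c_{ii}>0$. Whenever $c_{ik}\neq0$,*
$$\mathrm R(O_j,O_k|\tilde O_i)\perp\!\!\!\perp\tilde O_i\iff c_{ik}m^V_j=c_{ij}m^V_k\ \text{ for all }V\in P_i.\tag{3}$$

**Proposition 1.** *Assume Asmp. 1 and Cond. 1.*

*(a) $O_i$ passes T1 if and only if $P_i=\{O_i\}$.*

*(b) Suppose that no variable passes T1. Then $O_i$ passes T2 if and only if $O_i$ is childless and $P_i=\{L,O_i\}$ for a latent root $L$.*

We call $O_i$ a *pivot* of itself when $P_i=\{O_i\}$, and a *pivot* of $L$ when it meets the graphical condition in (b).

**Intuition.** Let $C=\{O_j:c_{ij}\ne0\}$. Test T1 forces $D(V)=C$ for every $V\in P_i$. Test T2 ignores row $i$, so it also permits $D(V)=\{O_i\}$. By Lem. 1, each possibility accounts for at most one variable.

**Example.** Take the edges $L_1\to L_2,O_1,O_2$, then $L_2\to O_2,O_3,O_4$, and $O_3\to O_4$. At first the only pivot is $O_1$. Once $L_1$ and $O_1$ are removed, $O_2$ is a pivot of $L_2$. The variable $O_3$ fails T2, because $D(O_3)=\{O_3,O_4\}$ is neither $\{O_3\}$ nor $C=\{O_2,O_3,O_4\}$.

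**§ Removing Root Variables.** To *eliminate* a root $S$ with pivot $O_i$, remove $S$ and $O_i$, which may coincide. Then update every remaining auxiliary variable by
$$\tilde O_j\leftarrow\tilde O_j-\frac{m^S_j}{m^S_i}\,\tilde O_i.\tag{4}$$

**§ Summary.** In this notation, the first algorithm of LWL reads as follows. Diagonal mixing coefficients are one, and all other unassigned ones are zero.

> **Algorithm 1.** Repeat while some observed variable is active.
>
> 1. While some variable passes T1: for all such $O_i$, set $m^{O_i}_j=c_{ij}/c_{ii}$, and then eliminate them.
> 2. Group the variables that pass T2, putting $O_i$ with $O_j$ when $c_{ij}\ne0$. Create one latent variable $L$ per group.
> 3. In each group, select an $O_i$ with the fewest removed latent variables $L'$ satisfying $m^{L'}_i\neq0$. Declare these $L'$ to be the ancestors of $L$.
> 4. Find the column of $L$ from $m^L_i>0$ and the following equations for $j\neq i$, the second being used when $c_{ij}\ne0$:
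> $$m^L_im^L_j=c_{ij},\qquad \Big(\frac{m^L_i}{m^L_j}\Big)^2=\frac{\operatorname{Cum}(\tilde O_i,\tilde O_i,\tilde O_i,O_j)}{\operatorname{Cum}(\tilde O_i,O_j,O_j,O_j)}.\tag{5}$$
> 5. Eliminate each new $L$ with its selected $O_i$.
>
> Finally, declare $V\preceq O$ for $O\in\mathbf O$ when $m^V_O\ne0$.

**Theorem 1** (LWL, Thm. 3). *Under Asmp. 1 and (F1)–(F3), in the limit of infinite data, Alg. 1 returns the latent variables, all ancestral relations, $\mathbf M^{\mathbf L}_{\mathbf O}$ and $\mathbf M^{\mathbf O}_{\mathbf O}$.*

## 4 Full Identification

**Definition 2** (LWL). The set $\mathrm{GHSu}(L)$ of *generalized homologous surrogates* of $L$ consists of the observed children of $L$ whose latent parents all lie in $\Lambda(L)$.

**Remark.** Every homologous surrogate of $L$ belongs to $\mathrm{GHSu}(L)$.

**Assumption 2** (LWL). Asmp. 1 holds, and for all latent $L\prec L'$, at least two members of $\mathrm{GHSu}(L')$ are not children of $L$.

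**§ High-level Overview.** The observed equations read $(\mathbf I-\mathbf A^{\mathbf O}_{\mathbf O})\mathbf O=\mathbf A^{\mathbf L}_{\mathbf O}\mathbf M^{\mathbf L}_{\mathbf L}\epsilon_{\mathbf L}+\epsilon_{\mathbf O}$. Hence Alg. 1 determines
$$\mathbf B=(b^L_O):=(\mathbf M^{\mathbf O}_{\mathbf O})^{-1}\mathbf M^{\mathbf L}_{\mathbf O}=\mathbf A^{\mathbf L}_{\mathbf O}\mathbf M^{\mathbf L}_{\mathbf L}.\tag{6}$$
LWL write $m^L_{O^*}$ for $b^L_O$. Their second algorithm separates the two factors on the right. Let $d(L,L')$ be the number of steps in a longest $\prec$-chain from $L$ to $L'$, which is also known from Alg. 1.

> **Algorithm 2.**
>
> 1. Compute $\mathbf B$. For each $L$, take as $\mathrm{GHSu}(L)$ the sparsest rows $O$ among those with $b^L_O\neq0$. For these rows, set $a^L_O=b^L_O$.
> 2. Process the latent pairs $L\prec L'$ in increasing order of $d(L,L')$. For $O\in\mathrm{GHSu}(L')$, compute
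> $$\mu_O=b^L_O-\sum_{L\prec Q\prec L'}a^Q_Om^L_Q.$$
> Set $m^L_{L'}$ to a value that $\mu_O/a^{L'}_O$ takes at least twice. Then set $a^L_O=\mu_O-a^{L'}_Om^L_{L'}$.
> 3. Return $\mathbf A=\mathbf I-\mathbf M^{-1}$.

**Theorem 2** (LWL, Thm. 5). *Under Asmp. 2 and (F1)–(F5), in the limit of infinite data, Algs. 1 and 2 return the latent variables and $\mathbf A$, and hence all parental relations.*

## 5 Comparison

The algorithms are unchanged, so we compare proofs in place of running experiments.

| Task | LWL | Here |
|---|---|---|
| T1 accepts only observed roots | Three graphical cases | One possible support |
| T2 accepts only pivots | Four graphical cases and Lem. 5 | Two possible supports |
| Independence and dependence | Separate criteria (Lems. 2, 3) | The equivalence (3) |
| Removal | Separate for the two kinds of root (Cors. 2, 4) | The update (4) |
| Grouping and estimation | Prop. 1 and a moment expansion (Cor. 3) | The identities (8) |

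The main gain is in the first two rows. The other rows merge parallel computations. Our argument for Alg. 2 is that of LWL, read off from the product (6).

## 6 Conclusion

Homologous surrogates give the columns of the observed mixing matrix distinct supports. This explains both tests of LWL, and the rest of their recovery theorem follows by elimination and back-substitution.

**Limitations.** Like the original, our proof concerns population quantities and gives no finite-sample guarantee. We do not weaken the graphical assumptions.

## A Related Works

One line of work detects structure through independent residuals. It includes the root-by-root procedure of Shimizu et al. (2011), the Triad constraints of Cai et al. (2019), and their generalization by Xie et al. (2020). Dai et al. (2022, Thm. 1) describe independent linear combinations as the null space of a block of the mixing matrix. Our Lem. 2 is an instance of that description. Related recursive methods use cumulants to estimate latent effects, under other structural assumptions (Cai et al., 2023; Schkoda et al., 2024; Cai et al., 2025; Cai & Hara, 2026).

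A second line starts from the identifiability theorem for overcomplete independent component analysis (Eriksson & Koivunen, 2004). Salehkaleybar et al. (2020) and Tramontano et al. (2024) use observed descendant sets to match the recovered columns to variables, and we borrow this viewpoint. Adams et al. (2021) characterize identifiable graphs, and Dai et al. (2026) characterize distributional equivalence. Applying this approach here would leave the recovery of the columns to the cited theorem, and would not show that Alg. 1 is correct. We know of no earlier proof of Thms. 1 and 2 other than that of LWL.

## B Notations

| Notation | Meaning |
|---|---|
| $V\preceq W$ | $V$ equals $W$ or is an ancestor of $W$ |
| $D(V)$ | Observed $O$ with $V\preceq O$ |
| $\Lambda(V)$ | Latent $L$ with $L\preceq V$ |
| $P_i$ | Active $V$ with $V\preceq O_i$ |
| $c_{ij}$ | $\operatorname{Cov}(\tilde O_i,O_j)$ |
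| $b^L_O$ | Entry of the matrix in (6) |

## C Proof

### C.1 Important Lemmas

We use two classical facts about linear forms $X_s=\sum_Vx^V_s\epsilon_V$ in independent, nondegenerate, non-Gaussian noises.

**Darmois–Skitovich Theorem** (Kagan et al., 1973). $X_1\perp\!\!\!\perp X_2$ if and only if $x^V_1x^V_2=0$ for every $V$.

**Cumulants.** Joint cumulants are multilinear, and mixed cumulants of independent variables vanish. Writing $\kappa_V$ for the fourth cumulant of $\epsilon_V$, we get
$$\operatorname{Cum}(X_1,X_2,X_3,X_4)=\sum_Vx^V_1x^V_2x^V_3x^V_4\,\kappa_V.\tag{7}$$

**Proof of Lemma 1.** Let $h(V)=V$ for observed $V$, and let $h(V)$ be a homologous surrogate for latent $V$. Then $h(V)\in D(V)$. So $D(V)=D(W)$ implies $W\preceq h(V)$ and $V\preceq h(W)$. If $V,W$ are both observed or both latent, this gives $W\preceq V\preceq W$ (using Def. 1 in the latent case), so $V=W$.

Otherwise, say $V$ is latent and $W$ is observed. Then $V\prec W\preceq h(V)$, so $W=h(V)$ by (1). As $h(V)$ is childless, $D(V)=D(W)=\{h(V)\}$. But $V$ has a second child $X\ne h(V)$, and $h(X)\in D(V)$. Thus $V\prec X\preceq h(X)=h(V)$, contrary to (1). ∎

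**Proof of Lemma 2.** Spent noises occur in neither $O_j$ nor $O_k$. By Cond. 1(b) and (F1), the other noises of $\tilde O_i$ are exactly the $\epsilon_V$ with $V\in P_i$, with coefficients $m^V_i$. This gives (2). By the Darmois–Skitovich theorem, the residual is independent of $\tilde O_i$ exactly when its coefficient $m^V_j-(c_{ij}/c_{ik})m^V_k$ vanishes for all these $V$. This is (3). ∎

### C.2 Proof of Theoretical Results in Sec. 3

**Proof of Proposition 1.** Let $C=\{O_j\text{ active}:c_{ij}\ne0\}$. For $V\in P_i$, Cond. 1(a) and (F1) give $D(V)=\{O_j\text{ active}:m^V_j\neq0\}$, and this set contains $O_i$.

(a) By (3), T1 says that $m^V_j=(m^V_i/c_{ii})\,c_{ij}$ for all $j$ and all $V\in P_i$. This forces $D(V)=C$ for every $V\in P_i$, so $P_i=\{O_i\}$ by Lem. 1. Conversely, if $P_i=\{O_i\}$, these equations follow from (2).

(b) Suppose that $O_i$ passes T2, and let $V\in P_i$. By (2) and (F2), $D(V)\subseteq C$. By (3), the entries $m^V_j$ with $O_j\in C\setminus\{O_i\}$ are all zero or all nonzero. Hence
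$$D(V)=\{O_i\}\quad\text{or}\quad D(V)=C.$$
By (a), $P_i$ contains some $L\ne O_i$. For any such $L$, Lem. 1 gives $D(O_i)\subsetneq D(L)$, so $D(O_i)=\{O_i\}$ and $D(L)=C$. The first equality says that $O_i$ is childless. The second determines $L$, by Lem. 1. Thus $P_i=\{L,O_i\}$, so $L$ is a root, and it is latent by (a).

Conversely, let $O_i$ be a pivot of a latent $L$. For $j\ne i$ we have $m^{O_i}_j=0$, and (2) gives $c_{ij}=m^L_im^L_j$. So the equations in (3) hold for $j,k\neq i$ and both members of $P_i$. ∎

**Proof of Theorem 1.** We show by induction along the run that Cond. 1 holds and that everything recorded is correct.

*Observed roots (step 1).* By Prop. 1(a), the variables found are the observed roots. For each of them, (2) gives $c_{ij}/c_{ii}=m^{O_i}_j$.

*Latent roots (step 2).* All roots are now latent, and by Prop. 1(b), T2 finds exactly their pivots. Every homologous surrogate $H$ of a root $L$ is among them. Indeed, $H$ is active and childless. Given an active $V\prec H$, choose a root $S\preceq V$. Then $S\in\Lambda(H)=\Lambda(L)$, so $S=L$ because $L$ is a root. Now (1) gives $V=L$.

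If $O_i$ is a pivot of $L$ and $j\neq i$, the only noise that $\tilde O_i$ and $O_j$ can share is $\epsilon_L$. By (2) and (7),
$$\begin{aligned}c_{ij}&=m^L_im^L_j,\\ \operatorname{Cum}(\tilde O_i,\tilde O_i,\tilde O_i,O_j)&=(m^L_i)^3m^L_j\,\kappa_L,\\ \operatorname{Cum}(\tilde O_i,O_j,O_j,O_j)&=m^L_i(m^L_j)^3\kappa_L.\end{aligned}\tag{8}$$
For another pivot $O_j$, we thus have $c_{ij}\ne0$ exactly when $L\in P_j$, that is, when $O_j$ is also a pivot of $L$. So the groups correspond one-to-one to the roots.

*Ancestors (step 3).* A pivot $O_i$ of $L$ has $\Lambda(O_i)\supseteq\Lambda(L)$, with equality for a homologous surrogate. The set counted in step 3 is $\Lambda(O_i)\setminus\{L\}$. For a minimizer, it is therefore $\Lambda(L)\setminus\{L\}$, the set of ancestors of $L$.

*Effects (step 4).* Choose the sign of $L$ so that $m^L_i>0$. By (8) and (F3), the true column solves (5). Since $D(L)\neq D(O_i)=\{O_i\}$ by Lem. 1, some $j\ne i$ has $c_{ij}\ne0$. For this $j$, (5) determines $(m^L_i)^4$, and hence $m^L_i$. The other entries are $m^L_k=c_{ik}/m^L_i$. For either kind of root, the entries at variables removed earlier are zero by Cond. 1(a). The column of a childless pivot is a unit vector, as recorded.

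*Elimination (steps 1 and 5).* Let $O_i$ be a pivot of $S$. The removed set $P_i=\{S,O_i\}$ contains all active ancestors of its members, so Cond. 1(a) persists. If $O_i\ne S$, then $O_i$ is childless, so its noise becomes spent. In either case, $\tilde O_i$ is $m^S_i\epsilon_S$ plus noises that are spent after the removal. Thus (4) cancels the term $m^S_j\epsilon_S$ in $\tilde O_j$ and adds only spent noises, which preserves Cond. 1(b). Pivots of distinct roots have disjoint sets $P_i$, so eliminating one root leaves the others' pivots intact.

*Termination.* As long as a variable is active, there is a root, so every round removes something. When no observed variable is active, no latent variable is either, since its surrogate would be active by Cond. 1(a). Every latent variable has therefore been found exactly once, with its column and its ancestors. The ancestors of the observed variables follow from (F1). ∎

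### C.3 Proof of Theoretical Results in Sec. 4

**Proof of Theorem 2.** By Thm. 1, $\mathbf B$ and $\prec$ are correct.

By (6) and (F4), the support of row $O$ of $\mathbf B$ is the union of $\Lambda(Q)$ over the latent parents $Q$ of $O$. If it contains $L$, it contains $\Lambda(L)$. It equals $\Lambda(L)$ exactly when $O\in\mathrm{GHSu}(L)$, and such an $O$ exists by Asmp. 1. So step 1 finds $\mathrm{GHSu}(L)$.

For $O\in\mathrm{GHSu}(L')$ and $L\preceq L'$, the $(O,L)$ entry of (6) is
$$b^L_O=\sum_{L\preceq Q\preceq L'}a^Q_Om^L_Q.\tag{9}$$
Taking $L=L'$ gives $a^{L'}_O=b^{L'}_O$, as set in step 1.

For $L\prec L'$, use induction on $d(L,L')$. If $L\prec Q\prec L'$, both $d(L,Q)$ and $d(Q,L')$ are smaller, so $m^L_Q$ and $a^Q_O$ are already correct. By (9),
$$\frac{\mu_O}{a^{L'}_O}=m^L_{L'}+\frac{a^L_O}{a^{L'}_O}.$$
By Asmp. 2, the value $m^L_{L'}$ occurs at least twice. By (F5), no other value does. So step 2 computes $m^L_{L'}$ and then $a^L_O$ correctly. All blocks of $\mathbf M$ are now known, and step 3 returns $\mathbf A$. ∎

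## D The Faithfulness Hypothesis

This appendix is not used in the proof. Call a model *CI-faithful* if every conditional independence among $\mathbf V$ comes from a d-separation. We show that this property cannot replace the standing conditions.

Give each noise the law $\frac12N(0,1-\delta)+\frac12N(0,1+\delta)$, scaled to the desired variance. For $0<\delta<1$, it is non-Gaussian with positive fourth cumulant. All marginal densities of $\mathbf V$ are jointly continuous in $\delta$ and their argument. Hence each of the finitely many conditional dependences of the Gaussian model $\delta=0$ persists for small $\delta>0$. It suffices to check pairs $X,Y$ given a set $\mathbf Z$.

**Example 1 (without (F5), no algorithm recovers the graph).** Let $L_1=\epsilon_{L_1}$ and $L_2=L_1+\epsilon_{L_2}$. Let $O_1,\dots,O_5$ be
$$L_1,\quad L_2,\quad L_2,\quad L_1+L_2,\quad L_1+L_2,$$
each plus its own noise of variance $\sigma^2$. Replacing $L_2$ by $L_1+L_2$ gives a second model with the same observed variables. The observed children of $L_1$ are $O_1,O_4,O_5$ in the first model and $O_1,O_2,O_3$ in the second. Both satisfy Asmp. 2.

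Consider either model at $\delta=0$.

- If $\mathbf Z$ contains both latent variables, $X$ and $Y$ are d-separated.
- If it contains exactly one, the conditional covariance is a positive multiple of the product of the coefficients of $X$ and $Y$ on the other. It vanishes only if $X$ or $Y$ has a parent in $\mathbf Z$ as its sole neighbor, which gives d-separation.
- If it contains neither, then as $\sigma\to\infty$ the conditional covariance tends to a covariance among $L_1$, $L_2$ and $L_1+L_2$. These are all positive.

So both models are CI-faithful for a large fixed $\sigma$ and small $\delta>0$.

**Example 2 (without (F2), T2 accepts a variable with a child).** Take unit noise variances and
$$L=\epsilon_L,\quad O_1=L+\epsilon_1,\quad O_2=L+\epsilon_2,\quad O_3=O_2-2L+\epsilon_3.$$
Asmp. 1 holds, and $\operatorname{Cov}(O_2,O_3)=0$. So $O_2$ passes T2 vacuously. Alg. 1 may select it, which loses the edge $O_2\to O_3$.

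To check CI-faithfulness, let $\delta=0$. The variance of $L$ is $s=1$, or $s=\frac12$ given $O_1$. The pairs $(L,O_2)$, $(L,O_3)$, $(O_2,O_3)$ have covariances $s,-s,1-s$. Their entries in the precision matrix of $(L,O_2,O_3)$ are $-3,2,-1$. Also, $\operatorname{Cov}(O_1,Y|\mathbf Z)=\operatorname{Cov}(L,Y|\mathbf Z)$ for $Y\neq O_1$. Hence the only independence without a d-separation is $O_2\perp\!\!\!\perp O_3$. It fails for $\delta>0$ by the Darmois–Skitovich theorem.

**Remark.** A small change to T2 makes (F2) unnecessary: require only $c_{ik}\neq0$, and allow $c_{ij}=0$. We used (F2) only for the inclusion $D(V)\subseteq C$. For the modified test, this follows from (3) once some $k\ne i$ has $c_{ik}\neq0$.

To find such a $k$ when all roots are latent, take a root $L\preceq O_i$ and a homologous surrogate $H$ of $L$. It is a pivot, by the graphical argument in the proof of Thm. 1. Choose $O_k=H$ if $H\ne O_i$, and any $O_k\in D(L)\setminus\{O_i\}$ otherwise. Then $P_i\cap P_k=\{L\}$, so $c_{ik}\ne0$ by (2). The rest of the proof is unchanged.
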